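# Inference in Bayesian Networks Without the Network: Learning Tractable Queries from Statistical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any query of bounded inference width in a Bayesian network can be answered in polynomial time from statistical data alone. The width is the treewidth of the graph that remains when the evidence and the variables irrelevant to the query are removed. The network itself may have unbounded treewidth, and the learner is told neither its structure nor which variables are relevant. We bound the number of parents, but assume no faithfulness, positivity, or bound on the number of children. First, we describe an algorithm that performs no structure search. It forecasts every small set of unobserved variables, and corrects the forecasts until they pass two kinds of test. Second, we prove that any forecaster passing these tests answers the query almost optimally. Third, we show that the whole joint distribution can be learned in polynomial time from a variable ordering that is incomplete or largely wrong, provided its errors have bounded width. Finally, we show that, if one-way functions exist, bounded treewidth is the exact limit of the result among minor-closed classes of query graphs.

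**Keywords:** Bayesian networks, learning, inference, treewidth, calibration, variable ordering

## 1 Introduction

A Bayesian network is usually built in order to be queried: some variables are observed, and the distribution of another is wanted. Heckerman, Geiger, and Chickering (1995), hereafter HGC, set out the standard route from data to such answers. One scores network structures, searches for good ones, and predicts with the networks found. The difficult step is the search, which is polynomial when each node has at most one parent and NP-hard beyond that.

Knowledge can remove this difficulty. Given a correct variable ordering, the parents of each node can be chosen separately. The experiments of HGC leave a mixed picture of how accurate the knowledge must be. Reversing the ordering supplied to the K2 algorithm [Cooper and Herskovits, 1992] multiplied its cross entropy by about eight, yet a quite inaccurate prior network was a good starting point for local search. Two questions follow. If the aim is to answer queries, is structural knowledge computationally necessary at all? And if the whole joint distribution is wanted, how imperfect may an ordering be?

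Consider first a user who knows the true network. To compute the distribution of $y$ given evidence $X$, he discards the variables that are not ancestors of $X\cup\{y\}$, deletes the evidence nodes from the moral graph, and applies the junction-tree algorithm to the component containing $y$. This computation is efficient when that component has small treewidth.

Our main result (Theorem 4) is that, for every fixed bound on this treewidth and on the number of parents, a user who has only data can obtain almost the same answers in polynomial time. He need not recover the network or even the relevant component. If the data come from a distribution at cross entropy $\Delta$ from such a network, his error is at most $\Delta+\varepsilon$.

For example, let the network be a square grid with arcs pointing right and down. Observe every third row of the upper half, and let $y$ lie between two observed rows. The network has treewidth of order $\sqrt n$, as does its unobserved part, and the answer can depend jointly on order $\sqrt n$ observations. Nonetheless, the query has width two. It can therefore be learned, whatever the probability tables are and however the variables have been shuffled.

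The method is to forecast every small set of unobserved variables, subject to agreement on overlaps. We require that the forecasts reproduce low-order frequencies, and that the log loss each forecast expects equal the log loss it suffers. The forecasts can be glued along any junction tree of small width, and both requirements survive the gluing. Together they force the glued distribution to be nearly optimal. The correct junction tree is needed only in the proof.

In Sections 2 and 3, we give background and review earlier work. In Sections 4 and 5, we describe the forecasters and prove the main result. In Section 6, we take up the second question, showing for instance that a user need order only a set of variables whose removal leaves bounded treewidth. In Section 7, we prove a converse and discuss limitations.

## 2 Background

The domain $U$ consists of $n$ discrete variables, each with at most $r$ states. A *case* $C$ is an instance of $U$, and $C_S$ is its restriction to $S\subseteq U$. Logarithms are natural. We make one assumption about the database $D$.

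**Assumption 1 (Complete Random Sample)** *The cases in $D$ are drawn independently from an unknown distribution $p$ on $U$, and every variable is recorded in every case.*

We write $E$ for expectation over a new case from $p$, and $H_p$ for entropy under $p$. Following HGC, we measure error by cross entropy in the sense of Kullback and Leibler:
$$
\mathrm{KL}_{Y|X}(p,q)=E\log\frac{p(C_Y\mid C_X)}{q(C_Y\mid C_X)} .
$$
We omit $X$ when it is empty. By the chain rule, if $Y\subseteq Y'$ and $X\cup Y'\subseteq U'$, then
$$
\mathrm{KL}_{Y|X}(p,q)\le \mathrm{KL}_{Y'|X}(p,q)\le \mathrm{KL}_{U'}(p,q). \tag{1}
$$

A Bayesian network $B$ has a structure $B_s$, parent sets $\Pi_v$, and joint distribution $b=\prod_v b(v\mid\Pi_v)$. The *family* of $v$ is $\Pi_v\cup\{v\}$. We use $\mathrm{An}(S)$ for $S$ together with its ancestors. The marginal of $b$ on $\mathrm{An}(S)$ is the product of the tables of the nodes in that set. The *moral graph* of $\mathrm{An}(S)$ joins two nodes whenever both lie in the family of some node of $\mathrm{An}(S)$.

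A *clique* is any set of pairwise adjacent nodes. An ordering of an undirected graph is *perfect* if the earlier neighbors of each node form a clique, and the graph is *chordal* if it has such an ordering. Induced subgraphs of chordal graphs are chordal, and a perfect ordering may be started at any node [Tarjan and Yannakakis, 1984]. A graph has *treewidth* at most $w$ if it is contained in a chordal graph whose cliques have at most $w+1$ nodes.

A *query* is a pair $(y,X)$ with $y\notin X$. Its *query graph* is the component containing $y$ in the graph obtained by deleting $X$ from the moral graph of $\mathrm{An}(X\cup\{y\})$. Let $A$ be the node set of this component. Call a node of $\mathrm{An}(X\cup\{y\})$ *relevant* if its family meets $A$. Every such family lies in $X\cup A$, and
$$
b(A\mid X)\ \propto\prod_{v\text{ relevant}} b(v\mid\Pi_v), \tag{2}
$$
with a constant of proportionality that depends only on the evidence [Lauritzen et al., 1990].

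We say that the query is **$(k,w)$-tractable** in $B_s$ if its query graph has treewidth at most $w$ and every relevant node has at most $k$ parents. For fixed $k$, $w$, and $r$, a known network answers such a query in polynomial time [Lauritzen and Spiegelhalter, 1988].

Finally, fix a set $V$ of variables and an integer $\ell$. A *block* is a nonempty subset of $V$ with at most $\ell$ members. A *table system of level $\ell$* assigns a distribution $\mu_Z$ to each block $Z$, such that $\mu_{Z'}$ is the marginal of $\mu_Z$ whenever $Z'\subseteq Z$. We set $\mu_\emptyset=1$. A table system need not come from any joint distribution on $V$. It does, however, define one on each chordal graph with small cliques [Dawid and Lauritzen, 1993]. We include the short proof.

**Lemma 1** *Let $\mu$ be a positive table system of level $\ell$, and let $G$ be a chordal graph on $A\subseteq V$ whose cliques have at most $\ell$ nodes. Given a perfect ordering in which $v$ has earlier neighbors $N_v$, define*
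$$
\mu^G=\prod_{v\in A}\frac{\mu_{N_v\cup\{v\}}}{\mu_{N_v}} . \tag{3}
$$
*Then $\mu^G$ is a distribution whose marginal on every clique $Z$ is $\mu_Z$. It does not depend on the perfect ordering.*

**Proof:** Each factor is a conditional distribution for $v$, so $\mu^G$ is a distribution. Let $v$ be the last node. By induction, the cliques not containing $v$ have the stated marginals. These include $N_v$, so $N_v\cup\{v\}$ also has the stated marginal. Every clique containing $v$ is a subset of this set.

If two perfect orderings give $\mu'$ and $\mu''$, then $\log(\mu'/\mu'')$ is a sum of functions on cliques, and has the same expectation under both. Thus $\mathrm{KL}_A(\mu',\mu'')=-\mathrm{KL}_A(\mu'',\mu')$, and both are zero. □

## 3 Learning for Inference: Previous Work

Most polynomial-time guarantees restrict the whole distribution. Chow and Liu (1968) treat trees, and Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) treat distributions of bounded treewidth. Bhattacharyya et al. (2024) treat trees and networks with a known chordal skeleton. Abbeel et al. (2006) allow large treewidth, but require positivity and bounded degree. Their output is a factor graph over the whole domain, in which the variables irrelevant to a query are not identified. Constraint-based methods require faithfulness [Spirtes et al., 1993]. In general, finding an optimal structure is NP-hard even with unlimited data [Chickering et al., 2004].

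The idea that reasoning from examples can be easier than learning a model is due to Khardon and Roth (1997), and was developed for logical proof systems by Juba (2013). Greiner et al. (1997) proposed judging a learned network by its answers to queries. Bresler and Karzand (2020) showed that tree Ising models can predict well without exact structure recovery. For conditional models, Bradley and Guestrin (2010) studied the learning of tree structures, and Meshi et al. (2013) showed that finding a max-margin tree predictor is NP-hard. Ross et al. (2011) trained message-passing predictors on a given graph. Wies et al. (2023) showed that recorded intermediate steps, supplied in the right order, make certain hard prediction problems learnable. We know of no earlier polynomial-time guarantee for all $(k,w)$-tractable queries, even for $k=2$ and $w=1$.

We borrow three ideas. Table systems are the standard local relaxation of the marginal polytope [Wainwright and Jordan, 2008]. Correcting a predictor until it passes a family of tests is the method of Hébert-Johnson et al. (2018) and Dwork et al. (2021). Most important, Gopalan et al. (2023) showed that a predictor competes with a hypothesis if it correctly anticipates both its own loss and the loss of that hypothesis. Our contribution is to apply their principle to table systems. A polynomial list of tests then covers exponentially many junction trees on unknown subsets of the domain.

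## 4 Calibrated Forecasters

In this section, we fix the evidence variables $X$, a level $\ell$, and an integer $k$. Blocks are subsets of $V=U\setminus X$.

### 4.1 Tests

A *forecaster* $\mu$ maps each instance $C_X$ to a positive table system $\mu(\cdot\mid C_X)$ of level $\ell$. A *test* is a block $Z$ together with a real function $f$ of the instances of $X\cup Z$. The *forecast* of the test is
$$
F_\mu(f)=E\sum_z\mu_Z(z\mid C_X)\,f(C_X,z),
$$
and its *bias* is $Ef(C_X,C_Z)-F_\mu(f)$. The bias can be estimated from cases. We use two kinds of test.

- **Count tests.** For each set $S\subseteq U$ such that $|S|\le k+1$ and $Z=S\setminus X$ is a block, and for each instance $s$ of $S$, the function $f$ is the indicator of $S=s$.
- **Entropy tests.** For each block $Z$, the function is $f(C_X,z)=-\log\mu_Z(z\mid C_X)$.

The entropy tests depend on the forecaster being tested. The forecast of the entropy test for $Z$ is the expected entropy of $\mu_Z$, which we denote by $h(Z)$. We set $h(\emptyset)=0$ and $h(v\mid N)=h(N\cup\{v\})-h(N)$.

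A forecaster is **$\alpha$-calibrated** if every count test and every entropy test has bias at most $\alpha$ in absolute value. There are at most $(nr)^{k+1}+n^\ell$ such tests.

### 4.2 A Simple Example

Let the evidence consist of independent fair bits $e_0,\dots,e_d$, with $d$ large and even. Put $z_0=e_0$, and let $z_i$ be $z_{i-1}\oplus e_i$, flipped independently with probability $1/d$. The query for $y=z_d$ is $(2,1)$-tractable. The correct answer is that $y$ equals the parity of the evidence with probability about $(1+e^{-2})/2\approx0.57$.

Now consider a forecaster that believes there are zero, one, or two flips, with probabilities $1/4$, $1/2$, and $1/4$, at uniformly random distinct positions. It passes every count test for $k=2$ exactly. Indeed, the only biased parities of at most three variables are the $d$ parities $z_{i-1}\oplus e_i\oplus z_i$, and it has the correct flip rate for each. It also passes the entropy test for $y$, which it regards as a fair bit. Its answer to the query is useless.

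The error is exposed by a variable that the query does not mention. The forecaster believes that $z_{d/2}$ differs from $e_0\oplus\dots\oplus e_{d/2}$ with probability about $0.375$, whereas the true probability is about $0.316$. Consequently, it fails the entropy test for $z_{d/2}$. In Section 5, we show that a wrong answer to a tractable query always causes some test to fail.

### 4.3 Construction

A calibrated forecaster can be learned for any $p$. We repeatedly find a failed test, move the forecasts in the direction of that test, and project onto the set of table systems. For use in Section 6, we allow a list $\mathcal F$ of additional tests, fixed independently of the cases used. The following theorem is proved in the Appendix.

**Theorem 2** *Fix $k$, $\ell$, and $r$. Let $1/\alpha\ge2$ be an integer, let $L=\lceil2\log(16r^\ell/\alpha)\rceil$, and suppose $|f|\le L$ for all $f\in\mathcal F$. From*
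$$
O\!\left(n^\ell L^4\alpha^{-4}\log\frac{n+|\mathcal F|}{\alpha\delta}\right)
$$
*cases, one can construct a forecaster with rational entries, all at least $e^{-L}$, such that with probability at least $1-\delta$ it is $\alpha$-calibrated and has absolute bias at most $\alpha$ on every test in $\mathcal F$. Construction and evaluation take time polynomial in $n$, $|\mathcal F|$, $1/\alpha$, and $\log(1/\delta)$, plus the time to tabulate $\mathcal F$ to accuracy $\alpha/32$ once for each evidence instance processed.*

## 5 Answering Queries

In this section, we show that the table $\mu_{\{y\}}$ of a calibrated forecaster answers any tractable query about $y$.

### 5.1 From Local Tests to Global Accuracy

Let $G$ be a chordal graph on $A\subseteq V$ whose cliques have at most $\ell$ nodes. For each evidence instance, Lemma 1 gives a distribution $\mu^G(\cdot\mid C_X)$. Let $J(G)$ be its expected entropy. By Equation 3, for every perfect ordering,
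$$
J(G)=\sum_{v\in A}h(v\mid N_v). \tag{4}
$$
The next lemma says that $J(G)$ is nearly the true log loss of $\mu^G$, and is at most slightly larger than the log loss of any competing model on $G$.

**Lemma 3** *Let $\mu$ be $\alpha$-calibrated. Then*
$$
\bigl|\,E[-\log\mu^G(C_A\mid C_X)]-J(G)\,\bigr|\le2n\alpha . \tag{5}
$$
*Furthermore, let $b(A\mid X)\propto\exp\sum_j\psi_j$, where $\psi_j$ is a real function of a set $S_j\subseteq X\cup A$ such that $|S_j|\le k+1$ and $S_j\setminus X$ is a nonempty clique of $G$. Put $\|\psi\|=\sum_j\sum_s|\psi_j(s)|$. Then*
$$
J(G)\le E[-\log b(C_A\mid C_X)]+\alpha\|\psi\| . \tag{6}
$$

**Proof:** By Equation 3, $-\log\mu^G$ is a sum of at most $2n$ entropy tests with coefficients $\pm1$. By Equation 4, the same combination of their forecasts is $J(G)$. This proves Equation 5.

Next, write $-\log b=c(C_X)-\sum_j\psi_j$, where $c$ is the logarithm of the normalization constant. For each evidence instance, Gibbs' inequality bounds the entropy of $\mu^G$ by the expectation of $-\log b$ under $\mu^G$. Because $S_j\setminus X$ is a clique, the expectation of $\psi_j$ under $\mu^G$ can be computed from the table $\mu_{S_j\setminus X}$. Averaging over the evidence, we obtain
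$$
J(G)\le E\,c(C_X)-\sum_jF_\mu(\psi_j).
$$
Each $\psi_j$ is a combination of count tests with coefficients $\psi_j(s)$. Thus, replacing every $F_\mu(\psi_j)$ by $E\psi_j$ changes the right side by at most $\alpha\|\psi\|$, and gives Equation 6. □

Note that $c(C_X)$ may be a very complicated function of the evidence. It needs no test, because the forecaster and the true distribution see the same evidence.

### 5.2 The Main Theorem

To allow zero probabilities, we smooth the competing network. Given $0<\varepsilon<1$, put
$$
\beta=\frac{\varepsilon}{4n},\qquad \Lambda=r^{k+1}\log\frac r\beta .
$$
For a network $B$ on $U'\subseteq U$, let $b'$ be obtained by mixing each local distribution with the uniform distribution, giving the latter weight $\beta$. Then $b'\ge(1-\beta)^nb$, so
$$
\mathrm{KL}_{U'}(p,b')\le \mathrm{KL}_{U'}(p,b)+\varepsilon/2 . \tag{7}
$$
If $v$ has at most $k$ parents, the absolute values of the entries of $\log b'(v\mid\Pi_v)$ sum to at most $\Lambda$.

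**Theorem 4** *Fix $k$, $w$, and $r$. There is an algorithm that takes a query $(y,X)$, numbers $\varepsilon,\delta\in(0,1)$, and*
$$
O\bigl(n^{w+5}\varepsilon^{-4}\log^9(2n/\varepsilon)\log(2/\delta)\bigr)
$$
*cases, and returns a conditional distribution $q(y\mid X)$. Constructing and evaluating $q$ take time polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$. For every $p$, with probability at least $1-\delta$,*
$$
\mathrm{KL}_{y|X}(p,q)\le \mathrm{KL}_{U'}(p,b)+\varepsilon \tag{8}
$$
*for every set $U'$ with $X\cup\{y\}\subseteq U'\subseteq U$ and every Bayesian network $B$ on $U'$ in which the query is $(k,w)$-tractable. In particular, if $p$ is generated by such a network, then $\mathrm{KL}_{y|X}(p,q)\le\varepsilon$.*

**Proof:** Let $\ell=w+1$, and let $1/\alpha$ be an integer between $2n(2+\Lambda)/\varepsilon$ and twice that number. Apply Theorem 2 with no additional tests, and return $q=\mu_{\{y\}}$. Both $L$ and $\Lambda$ are $O(\log(2n/\varepsilon))$, which gives the stated resource bounds.

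Suppose that $\mu$ is $\alpha$-calibrated, and let $B$ be any network as in the statement. Let $A$ be the node set of its query graph. Let $G$ be a chordal graph on $A$ that contains the query graph and has cliques of at most $w+1$ nodes. By Equation 2, $b'(A\mid X)$ has the form required in Lemma 3, with $\|\psi\|\le n\Lambda$. Combining Equations 5 and 6, and subtracting $H_p(A\mid X)$ from both sides, we obtain
$$
\mathrm{KL}_{A|X}(p,\mu^G)\le \mathrm{KL}_{A|X}(p,b')+\alpha n(2+\Lambda).
$$
By Lemma 1, $q$ is the marginal of $\mu^G$ on $y$, so the left side is at least $\mathrm{KL}_{y|X}(p,q)$. By Equations 1 and 7 and the choice of $\alpha$, the right side is at most $\mathrm{KL}_{U'}(p,b)+\varepsilon$. □

The variables outside $U'$ may depend on the others in any way, and the learner does not know $U'$. Also, there are fewer than $n2^n$ queries. Replacing $\delta$ by $\delta/(n2^n)$ costs a factor $O(n)$ in the number of cases, and makes Equation 8 hold for all queries at once. Thus, a single database of polynomial size can stand in for the network on every $(k,w)$-tractable query.

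### 5.3 The Bayesian Answer

The quantity that HGC set out to approximate is the posterior predictive distribution, an average over all structures and parameters. Theorem 4 approximates its answers without evaluating the average.

**Corollary 5** *Let $p$ be drawn from any prior over Bayesian networks on $U$ under which the query is $(k,w)$-tractable with probability one. Then the expected cross entropy from the Bayesian answer $\Pr(y\mid X,D)$ to $q$ is at most $\varepsilon+\delta L$, where $L=O(\log(2n/\varepsilon))$.*

**Proof:** Take expectations and entropies under the joint law of $p$, $D$, and a new case. The quantity in question is the expected log loss of $q$ minus $H(y\mid X,D)$. Now $H(y\mid X,D)\ge H(y\mid X,D,p)=H(y\mid X,p)$. Hence the quantity is at most the expectation of $\mathrm{KL}_{y|X}(p,q)$. This cross entropy is at most $\varepsilon$ with probability at least $1-\delta$, and is always at most $L$. □

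## 6 Imperfect Variable Orderings

In this section, we predict several variables in an order chosen by the user. Learning the joint distribution is the case in which there is no evidence and every variable is predicted.

### 6.1 Sequential Width

Let $Y=(y_1,\dots,y_s)$ be a sequence of distinct variables outside $X$, and define
$$
X_j=X\cup\{y_1,\dots,y_{j-1}\},\qquad R_j=\mathrm{An}(X_{j+1}),\qquad W_j=R_j\setminus X_j .
$$
The set $W_j$ consists of $y_j$ and the ancestors that the ordering has so far skipped.

If every query $(y_j,X_j)$ is $(k,w)$-tractable, we can apply Theorem 4 to each with accuracy $\varepsilon/s$ and multiply the answers. The error is at most $s\,\mathrm{KL}_U(p,b)+\varepsilon$, which suffices when $B$ generates the data. We now remove the factor $s$, under the condition that successive steps can be triangulated compatibly.

We say that $(Y,X)$ has **sequential width** at most $w$ in $B_s$ if there is a graph $G$ on $U$ such that, for every $j$, the induced subgraph $G[W_j]$

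1. is chordal, with cliques of at most $w+1$ nodes, and
2. contains the restriction to $W_j$ of the moral graph of $R_j$.

When $X$ is empty, a correct ordering of $U$ has $W_j=\{y_j\}$ and sequential width zero. For any $X$ and any ordering of $Y$, the sequential width is at most the treewidth of the moral graph of $\mathrm{An}(X\cup Y)$ with $X$ deleted.

**Theorem 6** *Fix $k$, $w$, and $r$. Given $(Y,X)$, one can learn a conditional distribution $q(Y\mid X)$ using time and cases polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$. It can be evaluated in polynomial time and sampled in expected polynomial time. For every $p$, with probability at least $1-\delta$,*
$$
\mathrm{KL}_{Y|X}(p,q)\le \mathrm{KL}_U(p,b)+\varepsilon
$$
*for every network $B$ on $U$ that has at most $k$ parents per node and in which $(Y,X)$ has sequential width at most $w$.*

**Proof:** Let $\ell=w+2$, and let $1/\alpha$ be an integer between $2(n\Lambda+7n^2)/\varepsilon$ and twice that number. Using fresh cases each time, construct forecasters $\mu^1,\dots,\mu^{s+1}$, where $\mu^j$ has evidence $X_j$ and failure probability $\delta/(s+1)$. The last is vacuous if $X_{s+1}=U$. In constructing $\mu^{j+1}$, add the test
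$$
f(C_{X_{j+1}},z)=-\log\mu^j_{Z\cup\{y_j\}}(z,C_{y_j}\mid C_{X_j}) \tag{9}
$$
for each block $Z\subseteq U\setminus X_{j+1}$ with $|Z|\le w+1$. These tests are bounded by $L$. Return
$$
q(Y\mid X)=\prod_{j=1}^s\mu^j_{\{y_j\}}(y_j\mid X_j).
$$
One evaluation of $\mu^j$ tabulates all the tests in Equation 9. The evaluation times of the forecasters therefore add, and the resource bounds follow.

Suppose that all constructions succeed, and fix $B$ and $G$. Let $h_j$ be the expected entropies of $\mu^j$. Let $J_j(W)$ denote $J(G[W])$ computed from $\mu^j$, with $J_j(\emptyset)=0$. Write $W_j^-=W_j\setminus\{y_j\}$. We track $J$ as variables are observed and as new ancestors appear.

First, we compare consecutive forecasters. Let $v\notin N$, where $N\cup\{v\}\subseteq U\setminus X_{j+1}$ has at most $w+1$ members. Let $f$ be minus the logarithm of the conditional probability of $v$ given $N\cup\{y_j\}$ under $\mu^j$. By Gibbs' inequality, $h_{j+1}(v\mid N)\le F_{\mu^{j+1}}(f)$. The function $f$ is a difference of two tests of the form in Equation 9, so $F_{\mu^{j+1}}(f)\le Ef+2\alpha$. (If $N$ is empty, the second term depends only on the evidence $X_{j+1}$ and has no bias.) It is also a difference of two entropy tests of $\mu^j$, so $Ef\le h_j(v\mid N\cup\{y_j\})+2\alpha$. Thus,
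$$
h_{j+1}(v\mid N)\le h_j(v\mid N\cup\{y_j\})+4\alpha . \tag{10}
$$

Second, we observe $y_j$. Choose a perfect ordering of $G[W_j]$ that starts at $y_j$. For each other node $v$, the set $N_v\cup\{v,y_j\}$ has at most $w+2$ members and is therefore a block. Because conditioning reduces entropy within this block, Equation 10 gives
$$
h_j(v\mid N_v)\ge h_j(v\mid N_v\cup\{y_j\})\ge h_{j+1}(v\mid N_v\setminus\{y_j\})-4\alpha .
$$
Deleting $y_j$ leaves a perfect ordering of $G[W_j^-]$. Summing over $v$ and using Equation 4, we get
$$
h_j(y_j)\le J_j(W_j)-J_{j+1}(W_j^-)+4n\alpha . \tag{11}
$$

Third, we add the new ancestors. For $j<s$, the set $W_{j+1}$ is the disjoint union of $W_j^-$ and $R_{j+1}\setminus R_j$. List the former in a perfect ordering, followed by the latter in a topological ordering of $B_s$. Glue $\mu^{j+1}$ along $G[W_{j+1}]$, and expand the entropy of the result by the chain rule in this order.

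In the term for a node of $W_j^-$, drop all conditioning variables except its earlier neighbors. In the term for a new node $v$, drop all except $\Pi_v\setminus X_{j+1}$. These omissions cannot decrease the sum. Each remaining term involves only a clique of $G[W_{j+1}]$, so Lemma 1 gives
$$
J_{j+1}(W_{j+1})\le J_{j+1}(W_j^-)+\sum_{v\in R_{j+1}\setminus R_j}h_{j+1}(v\mid\Pi_v\setminus X_{j+1}). \tag{12}
$$
Let $c_v=E[-\log b'(v\mid\Pi_v)]$. By Gibbs' inequality, the term for $v$ in Equation 12 is at most the forecast of $-\log b'(v\mid\Pi_v)$. By the count tests, this forecast is at most $c_v+\alpha\Lambda$.

Fourth, we bound the two ends. The distribution $b'(W_1\mid X)$ is proportional to the product of the tables of those nodes in $R_1$ whose families meet $W_1$. Equations 6 and 5, respectively, give
$$
J_1(W_1)\le E[-\log b'(W_1\mid X)]+|R_1|\alpha\Lambda,
$$
$$
J_{s+1}(W_s^-)\ge H_p(W_s^-\mid X\cup Y)-2n\alpha ,
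$$
where the second inequality uses the fact that a log loss is at least the corresponding entropy.

Finally, the entropy tests give $E[-\log q]\le\sum_jh_j(y_j)+n\alpha$. Sum Equation 11 over $j$, and use Equation 12 to telescope. Because $R_1$ and $R_s$ are closed under taking ancestors,
$$
E[-\log b'(W_1\mid X)]+\sum_{v\in R_s\setminus R_1}c_v=E[-\log b'(R_s\setminus X\mid X)] .
$$
Consequently,
$$
E[-\log q]\le E[-\log b'(R_s\setminus X\mid X)]-H_p(W_s^-\mid X\cup Y)+\alpha(n\Lambda+4n^2+3n).
$$
The set $R_s\setminus X$ is the disjoint union of $Y$ and $W_s^-$. Subtracting $H_p(Y\mid X)$, we obtain
$$
\mathrm{KL}_{Y|X}(p,q)\le \mathrm{KL}_{R_s\setminus X\,|\,X}(p,b')+\varepsilon/2 .
$$
Equations 1 and 7 complete the proof. □

Equation 11 is analogous to the fact that clamping a variable improves a variational bound on a partition function [Weller and Domke, 2016].

### 6.2 Partial and Coarse Knowledge

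HGC point out that a user often knows one part of a domain better than another. Theorem 6 lets the learner use such uneven knowledge about order.

**Corollary 7** *Fix $k$, $w$, and $r$. Given either kind of knowledge below, one can learn in polynomial time a joint distribution $q$ such that, with probability at least $1-\delta$, $\mathrm{KL}_U(p,q)\le \mathrm{KL}_U(p,b)+\varepsilon$ for every network $B$ with at most $k$ parents per node that satisfies the accompanying condition.*

*a. (Partial ordering) The user lists a subset $O$ of the variables. No listed variable precedes a listed ancestor of its own, and the moral graph of $B_s$ with $O$ deleted has treewidth at most $w$.*

*b. (Tiers) The user divides the variables into consecutive tiers. No arc points to an earlier tier, and the subnetwork induced by each tier has a moral graph of treewidth at most $w$.*

**Proof:** We apply Theorem 6 with $X$ empty. For (a), put $O$ first and the other variables after it in any order. Each $W_j$ then contains at most one member of $O$. Take a chordal supergraph of the moral graph with $O$ deleted, having cliques of at most $w+1$ nodes, and join each member of $O$ to every other node. This graph shows that the sequential width is at most $w+1$.

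For (b), order each tier arbitrarily. Then $W_j$ lies in the tier of $y_j$, and so does every node of $R_j$ whose family meets $W_j$. Let $G$ be the disjoint union of chordal supergraphs of the moral graphs of the tiers, each with cliques of at most $w+1$ nodes. □

In the grid of Section 1, a strip of $w$ rows has treewidth at most $w$. It therefore suffices to order every $(w+1)$st row, an arbitrarily small fixed fraction of the variables. In case (b), the ordering used may be wrong about every arc within every tier. In neither case is the treewidth of the whole network bounded.

## 7 Limitations

The restriction on width cannot be removed. Recall that a class of graphs is *minor closed* if it is closed under deleting nodes, deleting edges, and contracting edges.

**Theorem 8** *Suppose that one-way functions exist. Let $\mathcal G$ be a minor-closed class, and fix $k\ge2$ and $r\ge4$. Consider queries whose query graph lies in $\mathcal G$, in networks with at most $k$ parents per node. These queries can be learned from cases generated by the network, to cross entropy $\varepsilon$ with probability $1-\delta$, with construction and evaluation time polynomial in $n$, $1/\varepsilon$, and $1/\delta$, if and only if $\mathcal G$ has bounded treewidth. The negative statement holds even if the learner is given the network.*

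**Proof:** Sufficiency is Theorem 4. If $\mathcal G$ has unbounded treewidth, then it contains every planar graph [Robertson and Seymour, 1986]. Take a polynomial-size circuit of two-input gates for a one-way function on $d$ bits. We simulate it by a grid network with arcs pointing right and down. The moral graph adds one diagonal to each square, and so is planar.

Each node holds a horizontal bit and a vertical bit. There is one column for each input and each gate, in topological order, and one row for each gate. An additional top row sets the vertical bits of the input columns uniformly at random, and all other bits to zero. In the row of a gate, the horizontal bit copies the column of the first operand, is combined with the column of the second operand, and is then written into the column of the gate. All other bits are passed along unchanged. An additional bottom row copies the vertical bits and sets the horizontal bits to zero.

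Let $X$ be the bottom nodes of the output columns, and let $y_1,\dots,y_d$ be the top nodes of the input columns. We can generate cases ourselves. Learn each query $(y_j,X_j)$ with $\varepsilon=1/d$ and $\delta=1/(2d)$, and multiply the answers. With probability at least $1/2$, we obtain $\mathrm{KL}_{Y|X}(p,q)\le1$.

Let $\pi(C_X)$ be the probability that $q$ assigns to the preimages of the observed output. Because $p(Y\mid X)$ is supported on these preimages, $E[-\log\pi]\le1$. By Jensen's inequality, $E\pi\ge1/e$. Sampling from $q$ therefore inverts the function with constant probability, a contradiction. □

Recording the intermediate variables also matters. Suppose that, in Section 4.2, the bits $e_i$ are mixed with irrelevant evidence and $z_1,\dots,z_{d-1}$ are never recorded. The task becomes that of learning a parity with noise, for which no polynomial-time algorithm is known (compare Mossel and Roch, 2006).

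Three further limitations remain. One, the guarantee is an average over evidence drawn from $p$, and says little about any particular rare evidence instance. Two, the algorithm returns no structure, and so supports no causal conclusions. Three, the polynomials are large. The exponent of $n$ grows with $w$ in both time and sample size, whereas inference in a known network pays only a factor exponential in $w$. We do not know whether this gap is necessary, and we make no claim that the algorithm is practical as stated.

## 8 Summary

We have shown that structure search can be avoided for queries of bounded width. First, we described forecasters that assign consistent tables to all small sets of unobserved variables, and showed how to calibrate them in polynomial time. Second, we proved that a calibrated forecaster answers every tractable query almost as well as the true network, however complex the rest of the domain may be. Third, we showed that a chain of such forecasters learns the joint distribution from any ordering of bounded sequential width. Finally, we showed that, for minor-closed classes of query graphs and assuming one-way functions, the same classes can be handled in polynomial time with the network and without it.

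## References

[Abbeel et al., 2006] Abbeel, P., Koller, D., and Ng, A. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7:1743–1788.

[Bhattacharyya et al., 2024] Bhattacharyya, A., Gayen, S., George John, P., Sen, S., and Vinodchandran, N. V. Distribution learning meets graph structure sampling. arXiv:2405.07914.

[Bradley and Guestrin, 2010] Bradley, J. and Guestrin, C. Learning tree conditional random fields. In *Proceedings of ICML*.

[Bresler and Karzand, 2020] Bresler, G. and Karzand, M. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48:713–737.

[Chechetka and Guestrin, 2007] Chechetka, A. and Guestrin, C. Efficient principled learning of thin junction trees. In *Proceedings of NIPS*.

[Chickering et al., 2004] Chickering, D., Heckerman, D., and Meek, C. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

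[Chow and Liu, 1968] Chow, C. and Liu, C. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

[Cooper and Herskovits, 1992] Cooper, G. and Herskovits, E. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347.

[Dawid and Lauritzen, 1993] Dawid, A. and Lauritzen, S. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21:1272–1317.

[Dwork et al., 2021] Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. Outcome indistinguishability. In *Proceedings of STOC*.

[Gopalan et al., 2023] Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. Loss minimization through the lens of outcome indistinguishability. In *Proceedings of ITCS*.

[Greiner et al., 1997] Greiner, R., Grove, A., and Schuurmans, D. Learning Bayesian nets that perform well. In *Proceedings of UAI*.

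[Hébert-Johnson et al., 2018] Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of ICML*.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243.

[Juba, 2013] Juba, B. Implicit learning of common sense for reasoning. In *Proceedings of IJCAI*.

[Khardon and Roth, 1997] Khardon, R. and Roth, D. Learning to reason. *Journal of the ACM*, 44:697–725.

[Kozlov et al., 1979] Kozlov, M., Tarasov, S., and Khachiyan, L. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20:1108–1111.

[Lauritzen et al., 1990] Lauritzen, S., Dawid, A., Larsen, B., and Leimer, H. Independence properties of directed Markov fields. *Networks*, 20:491–505.

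[Lauritzen and Spiegelhalter, 1988] Lauritzen, S. and Spiegelhalter, D. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50:157–224.

[Meshi et al., 2013] Meshi, O., Eban, E., Elidan, G., and Globerson, A. Learning max-margin tree predictors. In *Proceedings of UAI*.

[Mossel and Roch, 2006] Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16:583–614.

[Narasimhan and Bilmes, 2004] Narasimhan, M. and Bilmes, J. PAC-learning bounded tree-width graphical models. In *Proceedings of UAI*.

[Robertson and Seymour, 1986] Robertson, N. and Seymour, P. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory B*, 41:92–114.

[Ross et al., 2011] Ross, S., Munoz, D., Hebert, M., and Bagnell, J. Learning message-passing inference machines for structured prediction. In *Proceedings of CVPR*.

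[Spirtes et al., 1993] Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. Springer-Verlag.

[Tarjan and Yannakakis, 1984] Tarjan, R. and Yannakakis, M. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579.

[Wainwright and Jordan, 2008] Wainwright, M. and Jordan, M. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305.

[Weller and Domke, 2016] Weller, A. and Domke, J. Clamping improves TRW and mean field approximations. In *Proceedings of AISTATS*.

[Wies et al., 2023] Wies, N., Levine, Y., and Shashua, A. Sub-task decomposition enables learning in sequence to sequence tasks. In *Proceedings of ICLR*.

[Zinkevich, 2003] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.

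## Appendix

Here we prove Theorem 2. The update is the lazy projection method of Zinkevich (2003), run separately for each evidence instance.

**Proof of Theorem 2:** Regard a table system as a vector with one coordinate for each instance of each block. The table systems, not necessarily positive, form a polytope $\mathcal P$ described by polynomially many rational constraints. It contains the uniform system $u$. For each case $C$, it also contains the system $\phi(C)$ whose tables are the point masses at $C_Z$, and $\|\phi(C)\|^2\le n^\ell$. Set
$$
\gamma=\frac{\alpha}{16L},\qquad M=4r^\ell L^2,\qquad \eta=\frac{\alpha}{4M},\qquad T_0=\frac{16Mn^\ell}{\alpha^2}.
$$

*The algorithm.* We build vector-valued functions $g_1,g_2,\dots$ of the evidence. In round $t$, define
$$
\theta_t=\eta\sum_{i<t}g_i,\qquad \nu_t=\text{the Euclidean projection of }\theta_t\text{ onto }\mathcal P,\qquad \mu_t=(1-\gamma)\nu_t+\gamma u .
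$$
Because $\log(16r^\ell/\alpha)\le L/2$ and $\log L\le L/2$, every entry of $\mu_t$ is at least $\gamma r^{-\ell}\ge e^{-L}$. All tests are therefore bounded by $L$ in absolute value.

Using a fresh batch of cases, estimate the bias under $\mu_t$ of every count test, entropy test, and test in $\mathcal F$. Compute test values deterministically to accuracy $\alpha/32$. If all estimates are at most $3\alpha/4$ in absolute value, stop and return $\mu_t$.

Otherwise, choose an offending test $(Z,f)$, and change its sign if necessary so that its estimate exceeds $3\alpha/4$. Let $g_t(C_X)$ be zero outside block $Z$. At instance $z$ of that block, let it be the computed value of $f(C_X,z)$, rounded to the nearest multiple of $\alpha/16$. This entry differs from $f(C_X,z)$ by at most $\alpha/16$, and $\|g_t\|^2\le M$. If the algorithm has not stopped after $T_0+1$ rounds, return the last forecaster.

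*Sampling error.* Let $N_T$ be the number of tests. Given the earlier batches, each empirical bias is an average of independent terms in $[-2L,2L]$. By Hoeffding's inequality and a union bound, batches of size
$$
\left\lceil512L^2\alpha^{-2}\log\frac{2N_T(T_0+1)}{\delta}\right\rceil
$$
make every sampling error at most $\alpha/8$, with probability at least $1-\delta$. Including numerical error, every estimate is then within $\alpha/4$ of the true bias. Assume that this event holds. If the algorithm stops, all biases are at most $\alpha$ in absolute value, as required.

*Termination.* In a round that does not stop, the chosen test has bias greater than $\alpha/2$. Replacing $\mu_t$ by $\nu_t$ in the forecast changes this bias by at most $2\gamma L=\alpha/8$. Rounding changes it by at most another $\alpha/8$. Hence
$$
E\,\langle g_t,\phi(C)-\nu_t\rangle\ge\alpha/4 . \tag{13}
$$

Define $\Phi(\theta)=\max_{\nu\in\mathcal P}\{\langle\theta,\nu\rangle-\|\nu\|^2/2\}$. At $\theta_t$, the maximizer is $\nu_t$. By strong concavity, for all $\nu\in\mathcal P$,
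$$
\langle\theta_t,\nu\rangle-\|\nu\|^2/2\le\Phi(\theta_t)-\|\nu-\nu_t\|^2/2 .
$$
Adding $\eta\langle g_t,\nu\rangle$ and maximizing over $\nu$, we obtain
$$
\Phi(\theta_{t+1})\le\Phi(\theta_t)+\eta\langle g_t,\nu_t\rangle+\eta^2M/2 .
$$
Also, $\Phi(0)\le0$ and $\Phi(\theta)\ge\langle\theta,\phi(C)\rangle-n^\ell/2$. Thus, after $T$ updates, every case $C$ satisfies
$$
\sum_{t=1}^T\langle g_t,\phi(C)-\nu_t\rangle\le\frac{n^\ell}{2\eta}+\frac{\eta MT}{2}=\frac{2Mn^\ell}{\alpha}+\frac{\alpha T}{8}.
$$
Taking expectations and using Equation 13, we get $T\le T_0$. The algorithm therefore stops within $T_0+1$ rounds. Multiplying by the batch size gives the stated number of cases.

*Running time.* The forecaster is stored as the list of chosen tests and their signs. To evaluate it at an evidence instance, we replay the rounds in order, making one projection per round. The coordinates of each $\theta_t$ are integer multiples of $\eta\alpha/16$, of magnitude at most $2\eta L(T_0+1)$, and so have polynomially bounded length. Each projection is a convex quadratic program with rational data, which can be solved exactly in polynomial time [Kozlov et al., 1979]. □
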